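# Limits of confidence estimation for the covariance function of a nearly stationary Gaussian process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ values of a centered Gaussian process whose covariances lie within a known distance $\varepsilon\le1$ of a stationary covariance function with absolute sum at most one. For every $\alpha\le0.05$ and every lag up to $n/3$, we determine the shortest possible length of a level $1-\alpha$ confidence interval, up to absolute constants. The lower bound shows that a restriction on the confidence level imposed by Giurcanu and Spokoiny cannot be relaxed in order by any method. At lag zero, with $\varepsilon=\delta/\sqrt n$ and $\log(1/\alpha)=n^\gamma$, $0<\gamma<1/2$, we also find the exact asymptotic constant, except at $\gamma=1/3,2/5,3/7,\dots$, where it jumps. Its values are given by the largest zeros of the Hermite polynomials. For $\gamma>1/3$ the empirical covariance is not optimal.

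*Mathematics Subject Classification.* 62M10; Secondary 62G15, 62C20.

*Key words and phrases.* covariance function, local stationarity, minimax confidence intervals, moment matching.

## 1 Introduction

Suppose that $X=(X_0,\dots,X_{n-1})^\top$ is a centered Gaussian vector with covariance matrix $V=(r_{s,t})$, and that $r_{s,t}$ is close to $\bar r_{s-t}$ for a stationary covariance function $\bar r$. The usual estimate of $\bar r_k$ is
$$\hat r_k=\frac1{n-k}\sum_{s=0}^{n-k-1}X_sX_{s+k}.$$
Giurcanu and Spokoiny (2002, Proposition 3.3) showed, for $k\le n/3$, that
$$\mathbf P\big(|\hat r_k-\bar r_k|\ge(\lambda+\delta_n)\sigma_k\big)\le2e^{-\lambda^2/4}\qquad\text{if}\quad 0<\lambda\le\frac{2s_0}{3K_1}\sqrt{n-k}.\tag{1.1}$$
Here $\sigma_k^2=\operatorname{Var}\hat r_k\ge s_0^2/(n-k)$ and $\delta_n=\max_{s,j}|r_{s,s+j}-\bar r_j|/\sigma_j$. The constant $K_1$ is the sum of an envelope $r_j^*\ge\max_s|r_{s,s+j}|$.

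In (1.1) the cost of nonstationarity does not depend on the confidence level. However, $K_1$ refers to the observed process and not to $\bar r$. A departure of size $\varepsilon$ at all lags can make $K_1$ as large as $n\varepsilon$. For $\varepsilon$ of order $n^{-1/2}$, only bounded $\lambda$ then remain. We ask what the best procedure can achieve beyond this range.

Let $\sum_j|\bar r_j|\le1$ and $|r_{s,t}-\bar r_{s-t}|\le\varepsilon$, with $\varepsilon\le1$ known. For an error probability $\alpha\le0.05$ put
$$L=\log\frac1\alpha,\qquad \ell=\log\Big(e+\frac nL\Big),\qquad J_*=\max\Big\{1,\ \frac{\ell}{\log(e+\ell/(\varepsilon L))}\Big\}.\tag{1.2}$$
We prove that, for $k\le n/3$, the optimal half-length is of order
$$\min\Big\{1,\ \sqrt{\frac Ln}+\varepsilon+\frac{\varepsilon L}{J_*}\Big\}.\tag{1.3}$$
The first two terms of the sum correspond to (1.1). The third arises because a rare realization of a nearly stationary process can imitate a stationary process with quite different covariances.

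For $k=0$, $\varepsilon=\delta/\sqrt n$ and $L=n^\gamma$, we show that the optimal half-length is asymptotic to
$$\varepsilon L,\qquad \frac{\varepsilon L}{3},\qquad \frac{\varepsilon L}{3+\sqrt6},\qquad\dots$$
on the successive ranges $0<\gamma<1/3$, $\ 1/3<\gamma<2/5$, $\ 2/5<\gamma<3/7$, and so on.

Later deviation bounds for nonstationary series, such as those of Zhang and Wu (2021) and Xu, Guerrier, Li and Ke (2026), also restrict the dependence of the observed process. Without such a restriction, the inequality of Laurent and Massart (2000) gives the bound $\sqrt{L/n}+\varepsilon L$ for $L\le n$. We know of no earlier lower bound for its second term, and of no procedure that improves on it. The study of optimal accuracy as a function of the confidence level follows Catoni (2012) and Devroye, Lerasle, Lugosi and Oliveira (2016).

The closest result is that of Kotekal (2024). He estimates the common variance of independent normal observations with unknown bounded means, and obtains the rate $\log\log n/\log n$ by cumulants and moment matching. The same rate appears in (1.3) when $\varepsilon=1/L=n^{-1/2}$. Our model is not of that form: the data are dependent, and the departure from stationarity need not be an additive signal.

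Moment matching in lower bounds goes back at least to Lepski, Nemirovski and Spokoiny (1999), and our use of Gauss quadrature follows Wu and Verdú (2010). Estimating a variance through deconvolved moments is an idea of Lindsay (1989); see also Wu and Yang (2020). The additional step here is to control these moments with very high probability under an arbitrary entrywise perturbation of the covariance matrix.

Section 2 contains the lower bound. Section 3 studies the statistics behind the optimal intervals. The main theorems are in Section 4, and all proofs are deferred to Section 5.

## 2 A lower bound in the non-stationary case

Throughout, $n\ge3$, $0<\varepsilon\le1$ and $0<\alpha\le0.05$. Let $\mathcal M_n(\varepsilon)$ be the set of pairs $(V,\bar r)$ in which $V$ is an $n\times n$ covariance matrix, $\bar r$ is a stationary covariance function, and
$$\sum_{j\in\mathbb Z}|\bar r_j|\le1,\qquad \max_{s,t}|r_{s,t}-\bar r_{s-t}|\le\varepsilon .$$
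The bound $1$ only fixes the scale.

An interval $\mathcal I$ is *honest* for lag $k$ if $\mathbf P_V(\bar r_k\notin\mathcal I)\le\alpha$ for all such pairs. Let $w_k$ be the infimum of the numbers $w$ for which some honest interval satisfies
$$\mathbf P_V(|\mathcal I|\le2w)\ge1/2\quad\text{for every stationary member } V=(\bar r_{s-t}).$$
Lower bounds on $w_k$ thus apply to data-driven lengths, even when the length is assessed only under exact stationarity. Our upper bounds use intervals of fixed length. Replacing the target $\bar r_k$ by $\mathbf E\hat r_k$ changes $w_k$ by at most $\varepsilon$.

Let $He_j$ be the monic Hermite polynomials for the standard normal law, and let $z_J$ be the largest zero of $He_{J+1}$. Then $z_1^2=1$, $z_2^2=3$, $z_3^2=3+\sqrt6$, and $z_J^2\le4J$.

**Proposition 2.1.** *Let $J\ge1$ be an integer and $0<\eta\le1/2$. Suppose that*
$$0<\kappa\le\min\{1/8,\ 2\varepsilon L/z_J^2\},\qquad 12\,n\,(4\kappa)^{2J+2}\le\eta L.\tag{2.1}$$
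*Then*
$$2w_0\ge\big(1-\eta-4/\sqrt L\big)\kappa .$$

The proof uses only white noises with variance in $[1/2,1]$ and the matrices
$$V=\tfrac12I+uu^\top,\qquad \max_su_s^2\le\varepsilon,\tag{2.2}$$
with $\bar r$ a white noise of variance $1/2$. These processes satisfy the assumptions behind (1.1). It follows that the range of $\lambda$ there has the largest possible order.

**Proposition 2.2.** *Let $2\le K_n\le\sqrt n$, $\lambda_n=o(\sqrt n)$ and $\lambda_nK_n/\sqrt n\to\infty$. Consider the centered Gaussian series with*
$$K_1\le K_n,\qquad 2\sum_j(r_j^*)^2\le3,\qquad s_0=1/2,\qquad \delta_n\le K_n/\sqrt n .$$
*Suppose that an interval for $\bar r_0$ has error probability at most $2e^{-\lambda_n^2/4}$ for all of them. Then its largest median length over white noises with variance in $[1/2,1]$, divided by $\lambda_n/\sqrt n$, tends to infinity.*

## 3 Some properties of the empirical Hermite moments

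Below, $Z$ is a standard normal variable, $\|\cdot\|$ is the operator norm, and $\mathcal S_t\phi(y)=\mathbf E\phi(y+\sqrt tZ)$.

It is convenient to add noise to the data. This randomization will be removed later. Put $Y=X+\sqrt2\,W$, with $W\sim N(0,I)$ independent of $X$. The covariance matrix of $Y$ is
$$\theta I+B+\Delta,\qquad 2\le\theta\le3,\quad B_{ss}=0,\quad \max_s\sum_t|B_{st}|\le1,\tag{3.1}$$
where $\theta=2+\bar r_0$, $B$ is the off-diagonal part of $(\bar r_{s-t})$, and $\Delta=V-(\bar r_{s-t})$.

The norm of $\Delta$ can be $n\varepsilon$. But the $p$-th moment of an average involves only $p$ coordinates at a time, and on these the norm is at most $p\varepsilon$. For an index tuple $\mathbf s=(s_1,\dots,s_p)$ write $\Delta_{\mathbf s}=(\Delta_{s_is_{i'}})_{i,i'\le p}$ and
$$R_i=\min\Big\{1,\ \sum_{i'\ne i}\big(|B_{s_is_{i'}}|+\mathbf 1_{\{s_i=s_{i'}\}}\big)\Big\}.$$

**Proposition 3.1.** *Let $Y$ be any centered Gaussian vector of length $N$ with covariance (3.1), where $B$ and $\Delta$ are symmetric. Let $0<\tau\le1$. Suppose that the functions $\phi_s$ satisfy $|\phi_s|\le M$ and*
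$$\big\|(\mathcal S_{\theta-d}\phi_s)(\sqrt vZ)\big\|_{L^2}\le\rho+M\sqrt R\qquad\text{for } 0\le R\le1,\ d=R+\tau,\ 0\le v\le2d.\tag{3.2}$$
*Then, for every tuple with $3\|\Delta_{\mathbf s}\|\le\tau$,*
$$\Big|\mathbf E\prod_{i=1}^p\phi_{s_i}(Y_{s_i})\Big|\le\prod_{i=1}^p\big(\rho+M\sqrt{R_i}\big).\tag{3.3}$$
*Moreover, if the $s_i$ are independent and uniform, then for every $c\ge0$*
$$\mathbf E\prod_{i=1}^p\big(1+c\sqrt{R_i}\big)\le\big(1+c\sqrt{2p/N}\big)^{2p}.\tag{3.4}$$

Define $H_j(y;t)=\mathbf E(y+i\sqrt tZ)^j$, so that
$$\sum_{j\ge0}H_j(y;t)\frac{z^j}{j!}=e^{yz-tz^2/2}.\tag{3.5}$$
Let $T=\sqrt{24\ell}$, and let $[y]_T$ be the point of $[-T,T]$ nearest to $y$. Our intervals are based on the statistics
$$m_j(t)=\frac1n\sum_{s=0}^{n-1}H_j\big([Y_s]_T;t\big),\qquad 2\le t\le3 .$$
They are small at the true value $t=\theta$.

**Proposition 3.2.** *Put $D=\lfloor J_*/15\rfloor$ and suppose that $D\ge200$. Let $p$ be the smallest even integer with $p\ge200(1+L/D)$, and suppose that $\tau=3p\varepsilon\le1$. Then, for every pair in $\mathcal M_n(\varepsilon)$, with probability at least $1-\alpha/2$,*
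$$|m_j(\theta)|\le e^{D/200}\big(60\sqrt{j\tau}\big)^j,\qquad j=1,\dots,D.\tag{3.6}$$

For a fixed number of moments more is true. They behave like the moments of a signal bounded by $\mu=\sqrt{2\varepsilon L}$.

**Proposition 3.3.** *Fix $\delta>0$, $\eta>0$, an integer $J\ge1$, and $\gamma$ with $\frac{J-1}{2J-1}<\gamma<\frac12$. Let $\varepsilon=\delta/\sqrt n$ and $L=n^\gamma$. For all large $n$ and every pair in $\mathcal M_n(\varepsilon)$, with probability at least $1-\alpha/2$ there is a probability measure $\nu$ on $[-1-\eta,1+\eta]$ such that*
$$\Big|\mu^{-j}m_j(\theta)-\int x^j\,d\nu\Big|\le\eta,\qquad j=1,\dots,2J.\tag{3.7}$$

The next fact says how large a Gaussian component such moments can conceal.

**Proposition 3.4.** *Let $\nu$ and $\nu'$ be probability measures on $[-1,1]$. If $\nu$ and $\nu'*N(0,\kappa)$ have the same moments up to order $2J$, then $\kappa\le z_J^{-2}$.*

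## 4 Optimal confidence intervals for the covariance function

The first theorem is nonasymptotic.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for all $n\ge3$, $0\le k\le n/3$, $0<\varepsilon\le1$ and $0<\alpha\le0.05$,*
$$c\,\psi\le w_k\le C\,\psi,\qquad \psi=\min\Big\{1,\ \sqrt{\frac Ln}+\varepsilon+\frac{\varepsilon L}{J_*}\Big\}.$$
*The upper bound is attained by an honest nonrandomized interval of fixed length.*

**Remark 4.1.** Let $\varepsilon=\delta/\sqrt n$ with $\delta$ fixed.

- If $L\le n^\gamma$ for a fixed $\gamma<1/2$, then $w_k\asymp\sqrt{L/n}+\varepsilon L$.
- If $L\asymp\sqrt n$, then $w_k\asymp\log\log n/\log n$.
- Honest intervals of vanishing length exist if and only if $L=o(\sqrt n\log n)$. Under exact stationarity the condition is $L=o(n)$.

**Remark 4.2.** By the union bound, $\psi$ is also the optimal order for a confidence band over the first $m\le n/3$ lags, provided that $L\ge\log m$.

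At lag zero the constant can be identified.

**Theorem 4.2.** *Fix $\delta>0$, an integer $J\ge1$, and $\gamma$ with*
$$\frac{J-1}{2J-1}<\gamma<\frac J{2J+1}.$$
*Let $\varepsilon=\delta/\sqrt n$ and $\log(1/\alpha)=n^\gamma$. Then, as $n\to\infty$,*
$$w_0=(1+o(1))\,\frac{\varepsilon\log(1/\alpha)}{z_J^2}.$$
*This half-length is attained by honest nonrandomized intervals of fixed length.*

| Range of $\gamma$ | $(0,\frac13)$ | $(\frac13,\frac25)$ | $(\frac25,\frac37)$ | $(\frac37,\frac49)$ |
|---|---|---|---|---|
| Highest moment used | 2 | 4 | 6 | 8 |
| $\lim \varepsilon L/w_0$ | $1$ | $3$ | $3+\sqrt6$ | $5+\sqrt{10}$ |

Table 1: The first four regimes of Theorem 4.2.

**Remark 4.3.** Consider an honest interval $[\hat r_0-a,\hat r_0+b]$ with deterministic $a,b$, in the setting of Theorem 4.2. White noise forces $b\ge0$. For (2.2) with all $u_s=\sqrt\varepsilon$, the statistic $\hat r_0$ has the law of $\chi^2_{n-1}/(2n)+(\varepsilon+\frac1{2n})Z^2$, with independent terms. This forces $a\ge(2-o(1))\varepsilon L$. Such an interval is therefore asymptotically at least $z_J^2$ times too long.

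We do not determine the exact constant for $k\ge1$, or at the exponents where it jumps.

## 5 Proofs

We use the following known facts.

**(A)** (Chen, Dafnis and Paouris, 2015, Theorem 1.) If $G\sim N(0,\Gamma)$ and $\Gamma\preceq2\operatorname{diag}(\Gamma)$, then $\mathbf E\prod_s|f_s(G_s)|\le\prod_s\|f_s(G_s)\|_{L^2}$.

**(B)** (Tropp, 2012, Theorem 1.1.) Let $Q_i$ be independent positive semidefinite $m\times m$ matrices with $\|Q_i\|\le R$ and $\|\sum\mathbf EQ_i\|\le q$. Then $\mathbf P(\|\sum Q_i\|\ge t)\le m(eq/t)^{t/R}$.

**(C)** (Gauss quadrature; see Szegő, 1975.) There is a random variable $U$ with values in the zeros of $He_{J+1}$ such that $\mathbf EU^j=\mathbf EZ^j$ for $j\le2J+1$. By the remainder formula, $\mathbf EU^{2j}\le\mathbf EZ^{2j}$ for all $j$.

**(D)** (Cramér's inequality; Abramowitz and Stegun, 1964, 22.14.17.) The orthonormal polynomials $h_j=He_j/\sqrt{j!}$ satisfy $|h_j(x)|\le1.09\,e^{x^2/4}$.

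We also use an elementary consequence of the inequality $KL(P\|Q)\ge P(\mathcal E)\log(1/Q(\mathcal E))-\log2$:
$$P(\mathcal E)\ge1/3\quad\Longrightarrow\quad Q(\mathcal E)\ge\tfrac18e^{-3KL(P\|Q)}.\tag{5.1}$$

### Proof of Proposition 2.1

We first compare two laws on the line. Let $\varrho^2\le1/4$, and let $g$ be the density of $\sqrt{1-\varrho^2}Z+\varrho U$ with respect to $N(0,1)$, where $U$ is independent of $Z$. By Mehler's formula and (C),
$$g-1=\sum_{j\ge2J+2}a_jh_j,\qquad a_j=\varrho^j\,\mathbf Eh_j(U).$$
Since $\mathbf Ee^{U^2/4}\le\mathbf Ee^{Z^2/4}=\sqrt2$, (D) gives $a_j^2\le2.4\varrho^{2j}$. Jensen's inequality gives
$$g(x)\ge\exp\Big\{-\frac{\varrho^2(1+x^2)}{2(1-\varrho^2)}\Big\}\ge e^{-(1+x^2)/2}.$$
For $g>0$ one has $g-1-\log g\le(g-1)^2(1+\log_+(1/g))$. The recurrence $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ yields $\mathbf EZ^2(g(Z)-1)^2\le\sum(4j+2)a_j^2$. Hence
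$$-\mathbf E\log g(Z)\le\mathbf E\,\frac{3+Z^2}2(g(Z)-1)^2\le\sum_{j\ge2J+2}2.4(2j+3)\varrho^{2j}\le4(2\varrho^2)^{2J+2}.\tag{5.2}$$

Now take independent standard normal $\xi,Z_0,\dots,Z_{n-1}$ and, independently of them, independent copies $U_s$ of $U$. Put
$$X_s=Z_s/\sqrt2+\sqrt{\kappa/(2L)}\;\xi\,U_s .$$
Given $(U_s)$, this vector is Gaussian. Its covariance has the form (2.2), because $\kappa z_J^2/(2L)\le\varepsilon$. So for an honest interval $\mathcal I$, the event $\mathcal E=\{1/2\notin\mathcal I\}$ has probability at most $\alpha$.

Condition on $\xi$ instead, and call the resulting law $Q_\xi$. Put $\kappa_\xi=\kappa\xi^2/(2L)$, and let $P_\xi$ be the law of white noise with variance $1/2+\kappa_\xi$. If $\xi^2\le2L$, we can apply (5.2) with $\varrho^2=\kappa_\xi/(1/2+\kappa_\xi)\le2\kappa$. By (2.1),
$$KL(P_\xi\|Q_\xi)\le4n(4\kappa)^{2J+2}\le\eta L/3 .$$

We may assume $1-\eta>4/\sqrt L$. Then $a=\sqrt{2(1-\eta)L-6}-1$ is positive. Suppose that $2w<\kappa a^2/(2L)$, and that $|\mathcal I|\le2w$ has probability at least $1/2$ under each of these white noises. For $a\le|\xi|\le a+1$ we have $\kappa_\xi>2w$, so $P_\xi(\mathcal E)\ge1/2-\alpha>1/3$. By (5.1),
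$$\alpha\ge\tfrac18e^{-\eta L}\,\mathbf P(a\le|\xi|\le a+1)\ge\tfrac18\sqrt{2/\pi}\,e^{3-L}>\alpha .$$
This contradiction shows that $2w_0\ge\kappa a^2/(2L)$. Finally,
$$a^2/(2L)\ge1-\eta-3/L-\sqrt{2/L}\ge1-\eta-4/\sqrt L .\qquad\square$$

### Proof of Proposition 2.2

Put $\varepsilon=K_n/(4n)$. The processes in the preceding proof have the envelope $r_0^*=1$, $r_j^*=\varepsilon$ for $0<|j|<n$. It satisfies the first two conditions.

Write $\hat r_j=X^\top A_jX$ with $A_j$ symmetric. Since $V\succeq I/2$,
$$\sigma_j^2=2\operatorname{tr}(A_jV)^2\ge\tfrac12\operatorname{tr}A_j^2\ge\frac1{4(n-j)}.$$
Thus $s_0=1/2$ is admissible, and $\delta_n\le2\varepsilon\sqrt n\le K_n/\sqrt n$.

Here $L=\lambda_n^2/4-\log2\to\infty$. Apply Proposition 2.1 with $J=1$, $\eta=1/2$ and $\kappa=\min\{2\varepsilon L,(L/n)^{1/4}/10\}$. The claim follows from
$$\kappa\sqrt n/\lambda_n\asymp\min\big\{\lambda_nK_n/\sqrt n,\ (\sqrt n/\lambda_n)^{1/2}\big\}\to\infty .$$
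If $\bar r$ is required to minimize $\delta_n$, the target moves by only $O(n^{-1/2})$, so the conclusion is unchanged. $\square$

### Proof of Proposition 3.1

Let $S$ be the set of distinct indices in $\mathbf s$, and denote principal submatrices by the subscript $S$. Put $b_s=\sum_{t\in S}|B_{st}|$, $d_s=b_s+\tau\le2$, and
$$\Gamma=\big(B_S+\operatorname{diag}(b_s)\big)+\big(\Delta_S+\tau I\big).$$
By diagonal dominance, the first bracket lies between $0$ and $2\operatorname{diag}(b_s)$. The second lies between $\frac23\tau I$ and $\frac43\tau I$. Therefore $0\prec\Gamma\preceq2\operatorname{diag}(\Gamma)$ and $\Gamma_{ss}\le2d_s$.

We can now write
$$Y_s=\sqrt{\theta-d_s}\,Z_s+G_s,\qquad s\in S,$$
with $G\sim N(0,\Gamma)$ independent of the independent standard normal $Z_s$. Condition on $G$. An index occurring $m\ge2$ times contributes a factor of modulus at most $M^m$, and $R_i=1$ at each of its occurrences. An index $s=s_i$ occurring once contributes $(\mathcal S_{\theta-d_s}\phi_s)(G_s)$, and $b_s\le R_i$. So (A) and (3.2) give (3.3).

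For (3.4), let $R_i^-$ and $R_i^+$ be the parts of the sum defining $R_i$ with $i'<i$ and $i'>i$. Then
$$1+c\sqrt{R_i}\le\big(1+c\sqrt{R_i^-}\big)\big(1+c\sqrt{R_i^+}\big).$$
By the Cauchy–Schwarz inequality and symmetry, the left side of (3.4) is at most $\mathbf E\prod_i(1+c\sqrt{R_i^-})^2$. Since $\mathbf E(R_i^-\mid s_1,\dots,s_{i-1})\le2p/N$, each factor has conditional mean at most $(1+c\sqrt{2p/N})^2$. $\square$

### Proof of Proposition 3.2

We first bound the effect of truncation. For $1\le j\le\ell$ put $\chi_j(y)=H_j([y]_T;\theta)$. Minkowski's inequality gives $|H_j(y;t)|\le(|y|+\sqrt{jt})^j$, so $|\chi_j|\le(2T)^j$. We claim that
$$\big|\mathcal S_{\theta-d}\chi_j(u)-H_j(u;d)\big|\le(5T)^je^{-\ell/2},\qquad |u|\le T/2,\quad 0\le d\le2.\tag{5.3}$$
Without truncation the difference is zero, by (3.5). Truncation changes $y=u+\sqrt{\theta-d}Z$ only if $|y|>T$. In that case $|Z|>\sqrt{2\ell}$, an event of probability at most $e^{-\ell}$, and both functions are bounded by $(2|y|)^j\le(7|Z|)^j$. The Cauchy–Schwarz inequality bounds the difference by $2(7\sqrt{2j})^je^{-\ell/2}$, which proves (5.3).

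For $|u|>T/2$ we use $(2T)^j\le(4|u|)^j$. Thus, with $M=(5T)^j$, for all $u$,
$$|\mathcal S_{\theta-d}\chi_j(u)|\le(4|u|+\sqrt{jd})^j+Me^{-\ell/2}.$$
For $u=\sqrt vZ$ with $v\le2d$, the first term has $L^2$ norm at most $(9\sqrt{jd})^j$. Hence (3.2) holds for $\phi_s=\chi_j$, with this $M$ and any $\rho\ge(13\sqrt{j\tau})^j+Me^{-\ell/2}$.

Put $b=\ell/(\varepsilon L)$. The function $j\mapsto(600\ell/(j\tau))^{j/2}$ increases for $j\le\ell$. Also $D\tau\ge\varepsilon L$ and $D\le\ell/(15\log(e+b))$. So, for $j\le D$,
$$\frac M{(j\tau)^{j/2}}=\Big(\frac{600\ell}{j\tau}\Big)^{j/2}\le(600b)^{D/2}\le e^{\ell/4}.$$
Moreover $\ell\ge3000$ and $p\le70L$, whence $\sqrt{2p/n}\le e^{-\ell/4}$. We can therefore take $\rho=2(13\sqrt{j\tau})^j$, and then $M\sqrt{2p/n}\le\rho/2$.

Every tuple satisfies $3\|\Delta_{\mathbf s}\|\le3p\varepsilon=\tau$. Expanding the $p$-th power and applying Proposition 3.1, we obtain
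$$\|m_j(\theta)\|_{L^p}\le\tfrac94\rho\le\big(60\sqrt{j\tau}\big)^j .$$
By Markov's inequality, (3.6) fails with probability at most $De^{-pD/200}\le De^{-D}\alpha\le\alpha/2$. $\square$

### Proof of Proposition 3.3

We need a bound for random submatrices.

**Lemma 5.1.** *For all $a,K>0$ there are $\beta>0$ and $p_0$ with the following property. Let $F$ be a symmetric $N\times N$ matrix with $|F_{st}|\le1$ and $\|F\|\le\beta N$. If $p\ge\max\{p_0,\log N\}$ and $s_1,\dots,s_p$ are independent and uniform, then $\mathbf P(\|F_{\mathbf s}\|>ap)\le e^{-Kp}$.*

*Proof.* Split $\{1,\dots,p\}$ into $b=\lceil4/a\rceil$ blocks of size at most $\lceil p/b\rceil$, and put $a_1=a^2/(4b)$. Fix a block $\Lambda$. Let $G$ consist of the full rows $s_i$, $i\in\Lambda$, of $F$. Applying (B) to the outer products of these rows gives, for any $a_2>0$,
$$\mathbf P(\|G\|^2\ge a_2pN)\le N(e\beta^2/a_2)^{a_2p}.$$
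Let $G'$ consist of the columns $s_i$, $i\notin\Lambda$, of $G$. These indices are independent of $G$. When $\|G\|^2<a_2pN$, a second application of (B) gives
$$\mathbf P(\|G'\|^2\ge a_1p^2\mid G)\le p\,(ea_2/a_1)^{a_1p}.$$
Choose first $a_2$ and then $\beta$ so small that, for large $p$, these probabilities sum to at most $e^{-Kp}$ over all blocks. Outside these events,
$$\|F_{\mathbf s}\|\le\lceil p/b\rceil+\sqrt{ba_1}\,p\le ap$$
for $p\ge4/a$. $\square$

We return to the proposition, and may assume that $\eta$ is small. In this proof, constants $C$ depend only on $J$. All estimates are uniform over $\mathcal M_n(\varepsilon)$. The assumption on $\gamma$ gives
$$\mu\to0,\qquad \mu^{-2J}\sqrt{L/n}=O(n^{-\gamma'})\ \text{ for some }\gamma'>0,\qquad T^2\asymp\log n.\tag{5.4}$$

*Step 1: extracting a bounded signal.* Let $\beta>0$ be a constant, to be chosen in Step 2. Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ is the part of the spectral decomposition with eigenvalues above $\beta n\varepsilon$.

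Since $V\succeq0$ and $\|(\bar r_{s-t})\|\le1$, we have $\Delta\succeq-I$. Hence $\Delta''\succeq-I$, and $\|\Delta''\|\le\beta n\varepsilon$ for large $n$. As $\operatorname{tr}\Delta^2\le n^2\varepsilon^2$, the rank $q$ of $\Delta'$ is at most $\beta^{-2}$. Write $\Delta'_{st}=\langle v_s,v_t\rangle$ with $v_s\in\mathbb R^q$. Then
$$|v_s|^2\le(\Delta^2)_{ss}/(\beta n\varepsilon)\le\varepsilon/\beta .$$

Partition the ball of radius $\sqrt{\varepsilon/\beta}$ into cells of diameter at most $\eta\sqrt\varepsilon/4$. Their number can be bounded in terms of $\beta$ and $\eta$. If $m$ of the vectors $v_s$ lie in one cell, then $\Delta'\preceq\Delta+I$ shows that their sum has squared norm at most $\varepsilon m^2+m$. If $m\ge2/(\eta\varepsilon)$, every vector in that cell therefore satisfies
$$|v_s|\le(1+\eta/2)\sqrt\varepsilon .$$
This bound thus holds on a set $\mathcal G$ of $N=n-O(\sqrt n)$ indices. In particular, $|\Delta''_{st}|\le3\varepsilon$ for $s,t\in\mathcal G$.

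The matrix $\theta I+B+\Delta''=2I+(\bar r_{s-t})+\Delta''$ is positive definite. So we can write
$$Y_s=Y_s''+g_s,\qquad g_s=\langle v_s,\xi\rangle,$$
where $Y''$ has this covariance and $\xi\sim N(0,I_q)$ is independent of $Y''$. Since $q$ is bounded and $L\to\infty$, we have $|\xi|\le(1+\eta/4)\sqrt{2L}$ with probability $1-o(\alpha)$. From now on we condition on such a $\xi$. Then $|g_s|\le(1+\eta)\mu$ on $\mathcal G$.

*Step 2: concentration given the signal.* Fix $j\le2J$. For $s\in\mathcal G$ put $\phi_s(y)=\chi_j(y+g_s)-g_s^j$. For $0\le d\le2$ and $x=|u|+\sqrt d$,
$$|\mathcal S_{\theta-d}\phi_s(u)|\le C(\mu^{j-1}x+x^j)+(5T)^je^{-\ell/2}.$$
If $|u+g_s|\le T/2$, this follows from (5.3) and the binomial expansion of $H_j(g_s+u;d)$. Otherwise $|u|\ge T/4$, and it follows from $|\phi_s|\le CT^j$. By (5.4), the last term is $o(\mu^j)$. Hence (3.2) holds with
$$M=CT^j,\qquad \rho=C(\mu^{j-1}\sqrt\tau+\tau^{j/2})+o(\mu^j).$$

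Let $p$ be the smallest even integer with $p\ge2L$, so that $p\varepsilon/\mu^2\to1$. Call a tuple in $\mathcal G^p$ *bad* if $3\|\Delta''_{\mathbf s}\|>\eta^4\mu^2$. We apply (3.3) to $Y''$ as follows.

- For tuples that are not bad, take $\tau=\eta^4\mu^2$ and $\rho=C\eta^2\mu^j$.
- For bad tuples, take $\tau=9p\varepsilon$ and $\rho=C\mu^j$.

Put $c_n=M/(\eta^2\mu^j)$ and $\Pi=\prod_i(1+c_n\sqrt{R_i})$. Averaging over a uniform tuple gives
$$\mathbf E\Big(\frac1N\sum_{s\in\mathcal G}\phi_s(Y_s'')\Big)^p\le(C\eta^2\mu^j)^p\,\mathbf E\Pi+(C\mu^j)^p\,\mathbf E\,\Pi\mathbf 1_{\rm bad}.\tag{5.5}$$

By (5.4), there is $\zeta\in(1,2]$, depending only on $\gamma$ and $J$, with $c_n^\zeta\sqrt{p/N}\to0$. Convexity gives $(1+c_nx)^\zeta\le1+4c_n^\zeta x$ for $0\le x\le1$. So (3.4) yields $\mathbf E\Pi^\zeta\le e^{o(p)}$.

Apply Lemma 5.1 to the restriction of $\Delta''/(3\varepsilon)$ to $\mathcal G$, with $a=\eta^4/10$. It allows us to choose $\beta$, independently of $n$, so that $\mathbf P({\rm bad})^{1-1/\zeta}\le\eta^{2p}$. By Hölder's inequality, (5.5) is then at most $(C\eta^2\mu^j)^p$ for large $n$.

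For small $\eta$, Markov's inequality now gives
$$\Big|\frac1N\sum_{s\in\mathcal G}\big(\chi_j(Y_s)-g_s^j\big)\Big|\le\eta\mu^j/2,$$
except with probability $e^{-p}\le\alpha^2$. Restoring the indices outside $\mathcal G$ changes the average of $\chi_j(Y_s)$ by $O(T^j/\sqrt n)=o(\mu^j)$. Thus (3.7) holds with probability $1-o(\alpha)$, where $\nu$ is the empirical law of $g_s/\mu$, $s\in\mathcal G$. $\square$

### Proof of Proposition 3.4

We use a positivity argument familiar from the bounds of Levenshtein (1998) for codes. Write $z=z_J$ and
$$f(x)=\frac{He_{J+1}(x)}{x-z},\qquad P(x)=\frac{He_{J+1}(x)}{x^2-z^2}=\frac{f(x)-(-1)^Jf(-x)}{2z}.$$
By the Christoffel–Darboux formula, the coefficient of $He_j$ in $f$ is a positive multiple of $He_j(z)$, for $j\le J$. These numbers are positive because the zeros interlace. Hence $P$ has nonnegative Hermite coefficients.

Products of Hermite polynomials also have nonnegative Hermite coefficients. So the even polynomial $Q=He_{J+1}P=(x^2-z^2)P^2$ equals $\sum_{j\le J}a_jHe_{2j}$ with $a_j\ge0$. Consequently
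$$\mathbf EQ(y+Z)=\sum_{j\le J}a_jy^{2j}\ge0\qquad\text{for all real }y.\tag{5.6}$$

Suppose that $\kappa>z^{-2}$. After division by $\sqrt\kappa$, the measure $\nu$ lives on $(-z,z)$ and has the same first $2J$ moments as $\nu'*N(0,1)$. By (5.6), $\int Q\,d\nu\ge0$. Since $x^2-z^2<0$ on the support of $\nu$, this forces $\int P^2d\nu=0$. But $P^2$ has degree $2J-2$ and a positive integral against $\nu'*N(0,1)$, a contradiction. $\square$

### Proof of Theorem 4.1

We treat $k=0$ first.

*Lower bound.* Let $\kappa=\min\{1/2,\sqrt{L/(12n)}\}$, and let $P$ and $Q$ be white noises with variances $1/2+\kappa$ and $1/2$. Then $KL(P\|Q)\le n\kappa^2\le L/12$. If $2w_0<\kappa$, then (5.1), applied to $\{1/2\notin\mathcal I\}$, gives $\alpha\ge e^{-L/4}/8$. This is false for $\alpha\le0.05$, so $2w_0\ge\kappa$.

For $V=I/2$, both $1/2$ and $1/2+\min\{\varepsilon,1/2\}$ are admissible values of $\bar r_0$. Hence $2w_0\ge\min\{\varepsilon,1/2\}$. This also covers the third term of $\psi$ when $L<256$.

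For $L\ge256$, put $J=\lceil J_*\rceil$, $b=\ell/(\varepsilon L)$ and $\kappa=c_0\min\{1,\varepsilon L/J\}$. We have $\varepsilon L/J\le\log(e+b)/b$. So, for a sufficiently small absolute constant $c_0\le1/8$,
$$\log\frac1{4\kappa}\ge1+\tfrac12\log(e+b),\qquad (2J+2)\log\frac1{4\kappa}\ge\ell+4\ge\log\frac{24n}L .$$
Together with $z_J^2\le4J$, this verifies (2.1) with $\eta=1/2$. Thus $2w_0\ge\kappa/4$.

*Upper bound.* By Laurent and Massart (2000, Lemma 1), with probability at least $1-2e^{-x}$,
$$|X^\top X-\operatorname{tr}V|\le2\sqrt{x\operatorname{tr}V^2}+2x\|V\|.$$
Here $\sqrt{\operatorname{tr}V^2}\le\sqrt n+n\varepsilon$ and $\|V\|\le1+n\varepsilon$. So either an interval centered at $\hat r_0$, or the interval $[0,1]$, is honest with half-length at most $C\min\{1,\sqrt{L/n}+\varepsilon L\}$. This suffices if $D<200$.

If $D\ge200$, then $\tau\le C(\varepsilon+\varepsilon L/J_*)$. The interval $[0,1]$ suffices when $\tau>1$. We may therefore work under the assumptions of Proposition 3.2.

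Call $t\in[2,3]$ *accepted* if (3.6) holds with $t$ in place of $\theta$. We show that the accepted set has diameter at most $C\tau$. Put
$$F_t(z)=\sum_{j=0}^Dm_j(t)z^j/j!,\qquad F_t(0)=1.$$
The inequalities $j^j\le e^jj!$ and $\sum_jx^j/\sqrt{j!}\le\sqrt2e^{x^2}$ give, for accepted $t$ and complex $z$,
$$|F_t(z)|\le\sqrt2\exp\{D/200+3600e\,\tau|z|^2\}.$$

Suppose that $t$ and $t+\kappa$ are accepted, with $\kappa\ge C\tau$. Put $a^2=D/(8\kappa)$. If $C$ is large enough, both $F_t$ and $F_{t+\kappa}$ are bounded by $e^{D/100}$ on $|z|\le ea$.

By (3.5), the function $e^{\kappa z^2/2}F_{t+\kappa}(z)-F_t(z)$ vanishes to order at least $D+1$ at zero. Schwarz's lemma bounds it on $|z|=a$ by
$$2\exp\{D/100+e^2D/16-D-1\}\le e^{D/100-D/2}.$$
It follows that
$$|F_t(ae^{i\omega})|\le2\exp\Big\{\frac D{100}+\frac D{16}\min(0,\cos2\omega)\Big\}.$$
Since $\log|F_t|$ is subharmonic, averaging over $\omega$ yields
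$$0\le\log2+\frac D{100}-\frac D{16\pi}.$$
This is false for $D\ge200$, which proves the diameter bound.

Estimate $\bar r_0$ by the midpoint of the smallest and largest accepted values, minus $2$. If no value is accepted, use $0$. By Proposition 3.2, the error exceeds $C\tau$ with probability at most $\alpha/2$.

To remove the randomization, take the conditional median of this estimate given $X$. Its error can exceed $C\tau$ only if the conditional probability of such an error is at least $1/2$. By Markov's inequality, this happens with probability at most $\alpha$.

*Lags $k\ge1$.* The maps $X\mapsto X^\pm$, where $X^\pm_s=(X_s\pm X_{s+k})/2$, preserve the model and reduce the sample size by $k$. The new stationary covariances are
$$\bar r_j^\pm=(2\bar r_j\pm\bar r_{j+k}\pm\bar r_{j-k})/4 .$$
Since $\bar r_k=\bar r_0^+-\bar r_0^-$, two intervals for lag zero with error probability $\alpha/2$ give the upper bound.

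The lower bounds above used only pairs in which $\bar r$ is a white noise, and for these $\bar r_k^+=\bar r_0/4$. Applying an interval for lag $k$ to $X^+$, formed from $n+k$ observations, therefore transfers them to $w_k$. Finally, $\psi$ changes by a bounded factor when $n$ and $L$ do. $\square$

### Proof of Theorem 4.2

Put $\kappa=2\varepsilon L/z_J^2$. Then $\kappa\to0$ and
$$n\kappa^{2J+2}/L=O\big(n^{(2J+1)\gamma-J}\big)\to0 .$$
Proposition 2.1 applies with $\eta\to0$ and gives the lower bound.

For the upper bound, fix a small $\eta>0$. Accept $t\in[2,3]$ if (3.7) holds, with $t$ in place of $\theta$, for some probability measure on $[-1-\eta,1+\eta]$.

Suppose that $t$ and $t+\kappa\mu^2$ are accepted, where now $\kappa\ge0$ is arbitrary. Let $\nu$ and $\nu'$ be the corresponding measures. Since $m_2(t)-m_2(t+\kappa\mu^2)=\kappa\mu^2$, we have $\kappa\le3$. By (3.5), the first $2J$ moments of $\nu$ and $\nu'*N(0,\kappa)$ differ by at most $C_J\eta$.

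Let $\bar\kappa(\eta)$ be the supremum of the $\kappa\le3$ for which two probability measures on $[-1-\eta,1+\eta]$ have this last property. Weak compactness and Proposition 3.4 give
$$\limsup_{\eta\to0}\bar\kappa(\eta)\le z_J^{-2}.$$

The accepted set has diameter at most $\bar\kappa(\eta)\mu^2$. By Proposition 3.3, for large $n$ it contains $\theta$ with probability at least $1-\alpha/2$. Take its midpoint and remove the randomization as before. This gives an honest interval of half-length $\bar\kappa(\eta)\mu^2/2=\bar\kappa(\eta)\varepsilon L$. Letting $\eta$ tend to zero sufficiently slowly completes the proof. $\square$
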